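\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Vc}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\SMF}{\operatorname{SMF}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\xh}{\widehat x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Regret Exponent of Agnostic Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
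Li, Raman, and Tewari proved that language classes of Littlestone dimension $d$ admit agnostic generation with regret $O(\sqrt{dT\log(1+T/d)})$, and asked for the optimal rate. We show that for fixed $d$ and large $T$ the worst-case regret is
\[
T^{\frac12-\Theta\left(\frac1{d\,2^d}\right)},
\]
with universal constants in the exponent. Every Littlestone class can therefore be generated with regret polynomially smaller than the $\sqrt T$ required for online prediction. We also prove a bound of $O(\sqrt{dT})$ that is uniform in $d$ and $T$, and show that it is optimal for large $d$ when $d\le T\le2^{d/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

A generative model sees examples of a language and must produce further ones. Kleinberg and Mullainathan \cite{KM} turned this task into a game in the tradition of Gold \cite{Gold}, with the goal that all sufficiently late outputs be valid. Later work counts the invalid outputs \cite{KPR} and asks how their number grows with time \cite{LRT}.

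We study the agnostic game of Li, Raman, and Tewari \cite{LRT}. In round $t$ the generator outputs a point $\xh_t$, and the adversary then demonstrates a point $x_t$. Neither may be an earlier demonstration. The regret against a language $h$ is $\sum_t(h(x_t)-h(\xh_t))$, and $\SMF_T(\Hc)$ denotes the minimax regret against a class $\Hc$ over $T$ rounds. For classes of Littlestone dimension $d$, \cite[Theorem 6.2]{LRT} gives
\[
\SMF_T(\Hc)=O\Bigl(\sqrt{dT\log(1+T/d)}\Bigr).
\]
The lower bound in that paper is $\Omega(d\log(1+T/d))$, inherited from the realizable game, and closing the gap is posed as an open problem. The analogy with online prediction suggests the answer $\sqrt{dT}$. Two examples show why the analogy may fail.

\paragraph{Motivating example 1.}
Let two infinite languages partition the example space. Predicting labels against this class costs regret of order $\sqrt T$. A generator, however, can output a fresh point from the language of the latest demonstration. Its regret telescopes and never exceeds one.

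\paragraph{Motivating example 2.}
Take many languages, give each triple of them exactly one common point, and pad each language with private points. Once the point of a triple has been demonstrated, no available point has the same membership pattern, so the generator cannot imitate it. This class has Littlestone dimension at most two, and we show that it can force regret of order $T^{1/3}$.

\medskip
Regret in generation thus comes from the adversary's ability to use up imitations. We determine how far this ability goes.

\subsection{Main contributions}

\begin{itemize}
\item \textbf{Regret below the square root.}
The exponent $1/2$ is not attained by any class of finite Littlestone dimension.
\begin{theorem*}[Informal]
If $\Ldim(\Hc)\le d$, then one deterministic anytime generator has regret $O_d\bigl(T^{1/2-1/(100\,d\,2^d)}\bigr)$.
\end{theorem*}

\item \textbf{Sharpness of the exponent.}
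The saving $1/(d2^d)$ is optimal up to a universal constant factor.
\begin{theorem*}[Informal]
Some class with $\Ldim(\Hc)\le d$ has $\SMF_T(\Hc)\ge T^{1/2-64/(d\,2^d)}$ for all large $T$.
\end{theorem*}

\item \textbf{A bound for all dimensions and horizons.}
We also remove the logarithm from the earlier bound while keeping a universal constant.
\begin{theorem*}[Informal]
If $\Ldim(\Hc)\le d$, then $\SMF_T(\Hc)=O(\sqrt{dT})$. For large $d$ this is optimal whenever $d\le T\le 2^{d/2}$.
\end{theorem*}
\end{itemize}

\subsection{Related work}

\paragraph{Mistakes and regret in generation.}
Kleinberg, Peale, and Reingold \cite{KPR} introduced mistake bounds for generation. Their guarantee under noise yields regret $O(\sqrt{T\log|\Hc|})$ for finite classes. The closest work is \cite{LRT}, from which we take the model, the forcing trees, and the conversion to anytime generators. We know of no intervening improvement to its agnostic bounds.

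\paragraph{Online prediction.}
Littlestone \cite{Lit} characterized realizable prediction. Ben-David, P\'al, and Shalev-Shwartz \cite{BPS} reduced agnostic prediction to finitely many experts, and we adapt their construction. We keep the experts inside an enlargement of $\Hc$ with the same dimensions; such enlargements appear in Chase and Freitag \cite{CF}. The optimal prediction regret $\Theta(\sqrt{dT})$ is due to Alon et al.\ \cite{ABD}. Our $O(\sqrt{dT})$ bound is a short reduction to their theorem. It combines the Rademacher potential of \cite{RSS} with a selection rule modeled on that of \cite{LRT}.

\paragraph{Techniques.}
Fixed points are a standard way to handle deterministic players in forecasting \cite{FH}. Our low-rank approximation uses the good sets of Malliaris and Shelah \cite{MS}. Our rule for marking rounds, and its determinant analysis, adapt online ridge leverage scores \cite{CMP}. The lower bound uses a standard type of Lyapunov function for walks in wedges \cite{MMW}.

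\section{Preliminaries}

\subsection{Language classes and dimensions}

Let $\X$ be countable. A class $\Hc\subseteq\{0,1\}^{\X}$ has \emph{uniformly unbounded support} (UUS) if each $h\in\Hc$ accepts infinitely many points. Classes used in the game are nonempty and UUS. A \emph{private tail} of $h$ is an infinite set of points accepted by $h$ alone.

The Littlestone dimension $\Ldim(\Hc)$ is the greatest depth of a complete binary tree, with points at its internal nodes, in which the labels along every path agree with some $h\in\Hc$. We put $\Ldim(\varnothing)=-1$. It equals the optimal mistake bound in realizable prediction \cite{Lit}. If a point splits a nonempty class of finite dimension, at least one side has smaller dimension. A class of dimension $k$ realizes at most $\sum_{i\le k}\binom ni$ paths of a tree of depth $n$ \cite[Lemma D.1]{LRT}.

The dual VC dimension $d^*$ is the largest number of hypotheses on which the points of $\X$ induce every membership pattern. If $\Ldim(\Hc)\le d$, Assouad's inequality \cite{Ass} gives $d^*+1\le2^{d+1}$. We write $C_d$ and $c_d$ for positive constants depending only on $d$.

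\subsection{Generation game and forcing trees}

In round $t$, both $\xh_t$ and $x_t$ must lie in
\[
D_t:=\X\setminus\{x_1,\dots,x_{t-1}\}.
\]
The output $\xh_t$ is a deterministic function of $x_1,\dots,x_{t-1}$. Outputs may repeat, and $x_t=\xh_t$ is allowed. A horizon-$T$ generator may depend on $T$, while an anytime generator may not.

An \emph{$m$-forcing tree} of horizon $T$ specifies a legal response to every legal output, for $T$ rounds, so that on every path some $h\in\Hc$ has regret at least $m$. The \emph{signed mistake-forcing dimension} $\SMF_T(\Hc)$ is the largest such $m$. We use two results of \cite[Theorems 4.1 and 4.2]{LRT}.
\begin{enumerate}
\item $\SMF_T(\Hc)$ is the least worst-case regret of a horizon-$T$ generator.
\item If $\SMF_T(\Hc)\le b(T)$ for all $T$, where $b\ge1$ is nondecreasing and unbounded, then one anytime generator has regret at most $4b(T)$ for all $T$.
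\end{enumerate}
The adversary can finish any play by choosing $x_t=\xh_t$, which leaves all regrets unchanged. An optimal horizon-$T$ generator therefore has regret at most $\SMF_T(\Hc)$ on every shorter play too.

\section{The Regret Exponent}

\subsection{Upper bound from finite Littlestone dimension}

Our upper bound is stronger when the dual VC dimension is small, so we state it with both parameters.

\begin{theorem}\label{thm:upper}
Let $\Ldim(\Hc)\le d$, where $d\ge1$, and let $d^*$ be the dual VC dimension of $\Hc$. For a universal constant $C$ and all $T\ge3$,
\[
\SMF_T(\Hc)\le C_d(\ln T)^C\,T^{\frac12-\frac1{16(d+2)(d^*+1)}}.
\]
Consequently, one deterministic anytime generator has regret at most $C_d\,T^{\frac12-\frac1{100\,d\,2^d}}$ for every $T\ge1$.
\end{theorem}

We turn a forcing tree into a martingale of distributions over experts. The value of a point is the probability that an expert accepts it. To force regret near $\sqrt T$, the adversary needs dissimilar points to be nearly tied for the highest value, round after round. At a fixed resolution there are few kinds of pairs, so the same kinds of ties recur. Since points are never added to $D_t$, a tie can keep recurring only if the martingale moves little in the direction separating the pair. This limits the regret. Appendix~\ref{app:upper} gives the proof.

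\subsection{Sharpness of the exponent}\label{sec:sharp}

A generalization of our second example gives polynomial regret in every dimension $d\ge2$.

\begin{proposition}\label{prop:subsets}
For every $d\ge2$, some countable UUS class with $\Ldim(\Hc)\le d$ satisfies
\[
\SMF_T(\Hc)\ge c_d\,T^{\frac12-\frac1{2^{d+1}-2}}-1\qquad\text{for all }T\ge2.
\]
\end{proposition}

This explains the factor $2^d$ in Theorem~\ref{thm:upper}. The further factor $d$ is also necessary.

\begin{theorem}\label{thm:lower}
For every $d\ge5$, some countable UUS class with $\Ldim(\Hc)\le d$ satisfies
\[
\SMF_T(\Hc)\ge T^{\frac12-\frac{64}{d\,2^d}}\qquad\text{for all sufficiently large }T.
\]
\end{theorem}

The construction colors a grid with about $2^{d-1}$ coordinates by points of an affine space of dimension about $d/2$. Hyperplanes in that space penalize a generator that imitates a demonstration with the wrong color. The grid coordinates ensure that the remaining points of the right color are usually poor substitutes. Both lower bounds are proved in Appendix~\ref{app:lower}.

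To summarize, let $S_d(T)$ be the largest value of $\SMF_T(\Hc)$ over classes with $\Ldim(\Hc)\le d$. For every $d\ge2$ and all sufficiently large $T$,
\[
\frac1{100\,d\,2^d}\le\frac12-\frac{\ln S_d(T)}{\ln T}\le\frac{64}{d\,2^d}.
\]

\section{Bounds Uniform in the Dimension}\label{sec:uniform}

Theorem~\ref{thm:upper} concerns horizons that are large relative to $d$. For other horizons we use the sequential Rademacher complexity
\[
\Rad_T(\Hc):=\sup_{z_1,\dots,z_T}\E\sup_{h\in\Hc}\sum_{t=1}^T\epsilon_t\,h\bigl(z_t(\epsilon_1,\dots,\epsilon_{t-1})\bigr),
\]
where the $\epsilon_t$ are independent uniform signs and $z_t:\{\pm1\}^{t-1}\to\X$. Alon et al.\ \cite{ABD} proved that $\Rad_T(\Hc)=O(\sqrt{dT})$ when $\Ldim(\Hc)\le d$.

\begin{theorem}\label{thm:uniform}
If $\Ldim(\Hc)\le d$, then $\SMF_T(\Hc)\le2\Rad_T(\Hc)=O(\sqrt{dT})$. Conversely, $S_d(T)=\Omega(\sqrt{dT})$ when $d$ is sufficiently large and $d\le T\le2^{d/2}$. All constants are universal.
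\end{theorem}

The upper bound follows from convexity of a potential, and the lower bound uses a random finite class. See Appendix~\ref{app:uniform}.

\section{Conclusion and Future Work}

Generation and prediction have the same worst-case regret over an exponentially long range of horizons. As $T$ grows with $d$ fixed, generation becomes polynomially easier, with a saving of order $1/(d2^d)$ in the exponent.

We have not determined the constant in this saving. For $d=2$, for instance, we do not know whether $T^{1/3}$ is optimal. The horizon at which $\sqrt{dT}$ stops being optimal is also open. Finally, Theorem~\ref{thm:upper} bounds the value of the game and does not supply an efficient generator.

\section*{AI Disclosure}
This paper was produced by an AI model. Its proofs have not been independently refereed or formally verified.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

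In this appendix, $a\lesssim b$ means $a\le C_d(\ln T)^Cb$ with $C$ universal. Recall that $d^*$ is bounded in terms of $d$.

\subsection{Analytic tools}

For probability vectors $p,p'$ on $[N]=\{1,\dots,N\}$, put $\|f\|_p^2:=\sum_ip(i)f(i)^2$ and $\rho(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$. The bracket $\ip\cdot\cdot$ is the unweighted inner product. Cauchy--Schwarz and the triangle inequality give
\begin{equation}\label{eq:hell}
|\ip{p-p'}f|\le\rho(p,p')\bigl(\|f\|_p+\|f\|_{p'}\bigr),\qquad
\|f\|_p\le\|f\|_{p'}+\rho(p,p')\|f\|_\infty.
\end{equation}
Also $\rho(p,p')^2\le\KL(p\|p')$. If $(p_t)_{t\le T}$ is a martingale of probability vectors and $\tau_0\le\tau_1\le\cdots\le T$ are stopping times, then
\begin{equation}\label{eq:info}
\E\sum_j\KL(p_{\tau_{j+1}}\|p_{\tau_j})\le\ln N,
\end{equation}
because each term has the same expectation as the corresponding drop in entropy.

We also use Burkholder's inequality \cite{Bur}: a real martingale $(Y_t)_{t\le T}$ with $Y_0=0$ satisfies
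\begin{equation}\label{eq:burk}
\lambda\Pr\Bigl[\sum_t(Y_t-Y_{t-1})^2>\lambda^2\Bigr]\le3\,\E|Y_T|\qquad(\lambda>0).
\end{equation}

\begin{lemma}\label{lem:approx}
Let $g_1,\dots,g_N$ belong to a class of Littlestone dimension at most $d$ and dual VC dimension at most $d^*$. Put $v(x):=(g_i(x))_{i\le N}$, and fix $p$ and $\alpha\in(0,1)$. In the seminorm $\|\cdot\|_p$, all of $v(\X)$ lies within distance $\alpha$ of
\begin{enumerate}
\item[(a)] a subset of $v(\X)$ of size at most $C_d\alpha^{-2d^*}$;
\item[(b)] a linear subspace of dimension at most $C_d\alpha^{-2d}\ln(2/\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Haussler's theorem \cite{Hau} says that an $\varepsilon$-separated family in $L_1(p)$ of VC dimension at most $d^*$ has at most $e(d^*+1)(2e/\varepsilon)^{d^*}$ members. A maximal separated subset with $\varepsilon=\alpha^2$ gives (a).

For (b), put $\varepsilon=\alpha^2/2$. Call $I\subseteq[N]$ \emph{good} if every point splits $I$ into two sides, one of which has mass at most $\varepsilon p(I)$. If $I$ is not good, choose a witnessing point and pass to a side of smaller Littlestone dimension. This retains at least an $\varepsilon$ fraction of the mass and can happen at most $d$ times. So every $I$ has a good subset of mass at least $\varepsilon^dp(I)$.

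Remove such subsets from $[N]$ until the remaining mass is at most $\varepsilon$. This takes at most $\lceil\varepsilon^{-d}\ln(1/\varepsilon)\rceil$ steps. Replace $v(x)$ by its weighted majority value on each removed set, and by zero elsewhere. The altered coordinates have mass at most $2\varepsilon$, so the indicators of the removed sets span the required subspace.
\end{proof}

\subsection{From forcing trees to martingales}

An \emph{expert} $i$ chooses a function $g_{i,t}:\X\to\{0,1\}$ before round $t$, based on the earlier outputs and demonstrations. Write $v_t(x):=(g_{i,t}(x))_{i\le N}$.

\begin{lemma}\label{lem:experts}
There are $N$ experts, with $\ln N\le C_d\ln T$, such that:
\begin{enumerate}
\item all their functions lie in one class of Littlestone dimension at most $d$ and dual VC dimension at most $d^*$;
\item each expert changes its function at most $d$ times;
\item on every play, each $h\in\Hc$ agrees with some single expert on $\{\xh_t,x_t\}$ in all but at most $d$ rounds.
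\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=\max\{d+1,2^{d^*+1}\}$. Let $\Gc$ consist of the functions whose restriction to any set of at most $k$ points agrees with a member of $\Hc$. A tree of depth $d+1$ shattered by $\Gc$ would be shattered by $\Hc$. Likewise, $d^*+1$ members of $\Gc$ displaying all patterns on $2^{d^*+1}$ points could be replaced by members of $\Hc$. Thus $\Gc$ has the dimensions in the first item.

For nonempty $\Vc\subseteq\Hc$, let $f_\Vc(x)$ be a label whose side of the split by $x$ has the largest Littlestone dimension. Then $\Vc[x]:=\{h\in\Vc:h(x)\ne f_\Vc(x)\}$ has smaller dimension than $\Vc$. Call $\Vc$ \emph{admissible} if $f_\Vc\in\Gc$; singletons are admissible. If $\Vc$ is not admissible, there are at most $k$ points on which no hypothesis agrees with $f_\Vc$, and their sets $\Vc[x]$ cover $\Vc$. By induction on the dimension, every nonempty $\Vc$ is a union of at most $k^d$ admissible subclasses. Fix such a list for each $\Vc$, padded by repetition to length $k^d$.

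An expert holds an admissible class $\Vc$ and uses $f_\Vc$. It starts with a specified member of the list for $\Hc$ and has at most $d$ instructions, for distinct rounds. An instruction names a round $t$, one of the two points $x\in\{\xh_t,x_t\}$, and an index in $[k^d]$. After that round the expert moves to the indicated member of the list for $\Vc[x]$, unless $\Vc[x]$ is empty. There are at most $k^d(1+2Tk^d)^d$ experts.

Given a play and $h$, start with a class containing $h$. Whenever $f_\Vc$ disagrees with $h$ on a point of the current round, add an instruction that keeps $h$ in the class. Each instruction lowers the dimension, so at most $d$ are needed.
\end{proof}

\begin{lemma}\label{lem:mart}
There is a random legal play on a finite probability space, adapted to a filtration $(\F_t)$, and a martingale $(p_t)_{0\le t\le T}$ of distributions on the experts, such that $\xh_t$ maximizes $\ip{p_{t-1}}{v_t(\cdot)}$ on $D_t$ and
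\[
\SMF_T(\Hc)\le2d+\E\sum_{t=1}^T\ip{p_t}{v_t(x_t)-v_t(\xh_t)}.
\]
\end{lemma}

\begin{proof}
Take an $\SMF_T(\Hc)$-forcing tree. A node $\nu$ at depth $t-1$ determines the finite set $v_t(D_t)\subseteq\{0,1\}^N$. For each $y$ in this set, keep one child $\nu_y$ whose output has vector $y$. This leaves a finite tree.

We assign distributions to nodes, starting at the leaves. At a leaf, Lemma~\ref{lem:experts} gives an expert with regret at least $\SMF_T(\Hc)-2d$. Assign the point mass on that expert. At an internal node $\nu$, consider the correspondence
\[
p\longmapsto\operatorname{conv}\{p(\nu_y):y\text{ maximizes }\ip p\cdot\text{ on }v_t(D_t)\}.
\]
It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we call $p(\nu)$. Thus $p(\nu)=\sum_y\alpha_yp(\nu_y)$ for a distribution $\alpha$ supported on maximizers of $\ip{p(\nu)}\cdot$.

Walk down the tree with transition probabilities $\alpha_y$, and let $p_t$ be the distribution reached at depth $t$. This is a martingale with the stated maximizing property. On every path, $\sum_t\ip{p_T}{v_t(x_t)-v_t(\xh_t)}\ge\SMF_T(\Hc)-2d$. Now condition the $t$-th term on $\F_t$.
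\end{proof}

\subsection{Bounding the martingale}

\paragraph{Proof idea.}
We group rounds into types according to the approximate vectors of two nearly best points. We mark a sparse set of rounds whose directions approximately span the others. A telescoping sum within each type shows that $p_t$ moves little in the marked directions. Burkholder's inequality turns this into a bound on quadratic variation.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the process from Lemma~\ref{lem:mart}. Write
\[
\Delta_t=p_t-p_{t-1},\qquad\rho_t=\rho(p_t,p_{t-1}),\qquad\kappa_t=\KL(p_t\|p_{t-1}).
\]
By \eqref{eq:info}, $\E\sum_t\rho_t^2\le\E\sum_t\kappa_t\lesssim1$. Choose an $\F_t$-measurable maximizer $z_t$ of $\ip{p_t}{v_t(\cdot)}$ on $D_t$, and let $m_t$ be the maximum. Since $\xh_t$ is a maximizer for $p_{t-1}$,
\begin{equation}\label{eq:delta}
0\le\delta_t:=m_t-\ip{p_t}{v_t(\xh_t)}\le\ip{\Delta_t}{v_t(z_t)-v_t(\xh_t)}\le2\rho_t.
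\end{equation}
Moreover, $\SMF_T(\Hc)\le2d+\E\sum_t\delta_t$. Set
\[
r=T^{-1/(8(d^*+1))},\qquad\theta=r^{1/(2d+4)},\qquad\sigma=\frac1{\theta\sqrt T},\qquad L=\lceil r^{-2}\rceil.
\]
Note that $T^{-1/8}\le r\le\theta<1$. We will prove $\E\sum_t\delta_t\lesssim\theta\sqrt T$.

\medskip\noindent\emph{Step 1: phases and types.}
Let $J(s,u)$ be the set of experts $i$ with $g_{i,t}\ne g_{i,t-1}$ for some $s<t\le u$. The first phase starts at round $1$. If a phase starts at $a$, the next starts at the first $t>a$ with
\[
\rho(p_a,p_t)>r\qquad\text{or}\qquad p_t(J(a,t))>r^2.
\]
For stopping times $s\le u\le T$, we have $\E\,p_u(J(s,u))=\E\,p_T(J(s,u))$. Each expert changes at most $d$ times, so
\begin{equation}\label{eq:changes}
\E\sum p_u(J(s,u))=\E\sum p_T(J(s,u))\le d
\end{equation}
when the sum is over disjoint intervals $(s,u]$ between stopping times. By \eqref{eq:info} and \eqref{eq:changes}, the number $P$ of phases satisfies $\E P\le1+(\ln N+d)/r^2\lesssim r^{-2}$.

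At the start $a$ of a phase, apply Lemma~\ref{lem:approx}(a) to $v_a$ and $p_a$ with $\alpha=r$. This gives a net of size at most $n:=C_dr^{-2d^*}$. Let $c(x)$ be a nearest net point to $v_a(x)$. For $s$ in the phase, $\|v_s(x)-v_a(x)\|_{p_s}\le r$. By \eqref{eq:hell}, $\|v_s(x)-c(x)\|_{p_a}\le3r$, and then $\|v_s(x)-c(x)\|_{p_t}\le4r$ for all $t$ in the phase. Hence, for $s,t,t'$ in one phase and all $x$,
\begin{equation}\label{eq:net}
|\ip{p_t-p_{t'}}{v_s(x)-c(x)}|\le8r\rho(p_t,p_{t'}).
\end{equation}
The \emph{type} of round $t$ consists of its phase and the pair $(c(z_t),c(\xh_t))$. There are at most $n^2P$ types. Put $e_t=c(z_t)-c(\xh_t)\in\{-1,0,1\}^N$.

A round is \emph{regular} if it does not start a phase and $2\rho_t\le\sigma$. On regular rounds, \eqref{eq:delta} and \eqref{eq:net} give
\begin{equation}\label{eq:regular}
\delta_t\le\sigma,\qquad\delta_t\le\ip{\Delta_t}{e_t}+16r\rho_t.
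\end{equation}

\medskip\noindent\emph{Step 2: marking rounds.}
We mark some regular rounds, in order of time. For a mark $s$, let $u(s)$ be the first later round that is a mark of the same type or starts a phase. If there is none, let $u(s)=T$. The mark is \emph{live} at $t$ if $s<t\le u(s)$, and its weight is then
\[
\omega_{s,t}=\min\{1,\sqrt{L/(t-s)}\}.
\]
The marks live at $t$ are determined by $\F_{t-1}$, and they all lie in the phase of round $t-1$.

Let $t$ be regular, in the phase starting at $a$. Work in $L_2(p_a)$, with inner product $(\cdot,\cdot)$, and write $e\otimes e$ for the operator $f\mapsto(e,f)e$. Mark $t$ exactly when
\[
(e_t,A_t^{-1}e_t)>1,\qquad\text{where }A_t=\theta^2I+\sum_{s\text{ live at }t}\omega_{s,t}\,e_s\otimes e_s.
\]
We claim that there is a deterministic $\Omega\ge1$ such that, at every round $t$,
\begin{equation}\label{eq:omega}
\Omega_t:=\sum_{s\text{ live at }t}\omega_{s,t}\le\Omega\lesssim\theta^{-2d}.
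\end{equation}
List the live marks as $s_1<\dots<s_k$, work in the space $L_2(p_a)$ of their phase, and put $B_j=\theta^2I+\sum_{i\le j}\omega_{s_i,t}\,e_{s_i}\otimes e_{s_i}$. For $i<j$, the mark $s_i$ was live at $s_j$ with weight at least $\omega_{s_i,t}$. So $B_{j-1}\preceq A_{s_j}$, and
\[
\frac{\det B_j}{\det B_{j-1}}=1+\omega_{s_j,t}(e_{s_j},B_{j-1}^{-1}e_{s_j})\ge1+\omega_{s_j,t}\ge\exp(\omega_{s_j,t}/2).
\]
By Lemma~\ref{lem:approx}(b) with $\alpha=\theta/4$, every $e_{s_j}$ is within $\theta/2$ of one subspace $U$ of dimension $b\lesssim\theta^{-2d}$. The determinant of the positive definite operator $B_k/\theta^2$ is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. The first block has eigenvalues at most $1+T/\theta^2$. The second exceeds the identity by a positive semidefinite operator of trace at most $\Omega_t/4$. Therefore
\[
\Omega_t/2\le\ln\det(B_k/\theta^2)\le b\ln(1+T/\theta^2)+\Omega_t/4,
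\]
which proves \eqref{eq:omega}.

If a live mark of weight one has the same type as a regular round $t$, then $A_t\succeq\theta^2I+e_t\otimes e_t$, and $t$ is not marked. Marks of one type are thus more than $L$ rounds apart. In a block of at most $L$ consecutive rounds of a phase, all earlier marks are live with weight one at the last mark. The block has at most $\Omega+1$ marks. The total number $M$ of marks therefore satisfies
\begin{equation}\label{eq:marks}
\E M\le(\Omega+1)(T/L+\E P)\lesssim\Omega r^2T.
\end{equation}

\medskip\noindent\emph{Step 3: unmarked regular rounds.}
Put
\[
W_t=\sum_{s\text{ live at }t}\omega_{s,t}\ip{\Delta_t}{e_s}^2.
\]
Let $t$ be regular and unmarked. Set $\xi=A_t^{-1}e_t$ and $\alpha_s=(e_s,\xi)$. Then
\[
\theta^2\|\xi\|_{p_a}^2+\sum_s\omega_{s,t}\alpha_s^2=(e_t,A_t^{-1}e_t)\le1.
\]
The vector $f=e_t-\sum_s\omega_{s,t}\alpha_se_s\in\R^N$ equals $\theta^2\xi$ in $L_2(p_a)$. So $\|f\|_{p_a}\le\theta$, while Cauchy--Schwarz gives $\|f\|_\infty\le1+\sqrt\Omega$. By \eqref{eq:hell}, both $\|f\|_{p_{t-1}}$ and $\|f\|_{p_t}$ are at most $\theta+r(1+\sqrt\Omega)\lesssim\theta$. Hence
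\[
|\ip{\Delta_t}{e_t}|\le\sqrt{W_t}+|\ip{\Delta_t}f|\lesssim\sqrt{W_t}+\theta\rho_t.
\]
Together with \eqref{eq:regular}, this gives
\begin{equation}\label{eq:unmarked}
\delta_t^2\lesssim W_t+\theta^2\rho_t^2.
\end{equation}

\medskip\noindent\emph{Step 4: telescoping within a type.}
Let $s<u$ be consecutive marks of one type, with net points $c,c'$. Let $x$ be either $z_u$ or $\xh_u$. Since $\delta_u\le\sigma$,
\[
m_u-\sigma\le\ip{p_u}{v_u(x)}\le\ip{p_u}{v_s(x)}+p_u(J(s,u)).
\]
The point $x$ was also available at round $s$, because $D_u\subseteq D_s$. Thus $\ip{p_s}{v_s(x)}\le m_s$. Subtracting and using \eqref{eq:net},
\[
m_u-m_s\le\ip{p_u-p_s}{c(x)}+\varepsilon_s,\qquad\varepsilon_s:=\sigma+8r\rho(p_s,p_u)+p_u(J(s,u)).
\]
This holds with $c(x)=c$ and with $c(x)=c'$. Put $Z_t=m_t-\ip{p_t}{(c+c')/2}\in[-1,1]$. Taking the smaller of the two right-hand sides gives
\[
\tfrac12|\ip{p_u-p_s}{e_s}|\le Z_s-Z_u+\varepsilon_s.
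\]
The terms $Z_s-Z_u$ telescope within the type. For its last mark, use $|\ip{p_{u(s)}-p_s}{e_s}|\le2$. As in \eqref{eq:changes}, we may replace $p_u(J(s,u))$ by $p_T(J(s,u))$ in expectation, and the latter terms sum to at most $d$ per type. Summing over all marks,
\begin{equation}\label{eq:telescope}
\E\sum_s|\ip{p_{u(s)}-p_s}{e_s}|\lesssim n^2\E P+\sigma\E M+r\,\E\sum_s\rho(p_s,p_{u(s)}).
\end{equation}

\medskip\noindent\emph{Step 5: movement while a mark is live.}
Fix $s$ and condition on an outcome of $\F_s$ in which $s$ is marked. Then $u=u(s)$ is a stopping time. Put $w_t=\max\{L,t-s\}^{-1/2}$, which equals $\omega_{s,t}/\sqrt L$ for $s<t\le u$, and put $K_t=\KL(p_t\|p_s)$. We have
\[
K_t-K_{t-1}-\kappa_t=\sum_{i:\,p_{t-1}(i)>0}\Delta_t(i)\ln\frac{p_{t-1}(i)}{p_s(i)},
\]
which has mean zero given $\F_{t-1}$. Since $w_t$ is nonincreasing and $K_t\ge0=K_s$, summation by parts gives
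\[
\E\,w_uK_u\le\E\sum_{t=s+1}^uw_t(K_t-K_{t-1})=\E\sum_{t=s+1}^uw_t\kappa_t.
\]
Also $2\rho(p_s,p_u)\le\sigma/w_u+w_uK_u/\sigma$ and $1/w_u\le\sqrt L+\sum_{t=s+1}^uw_t$. Sum over marks and apply \eqref{eq:omega} to get
\begin{equation}\label{eq:move}
2\,\E\sum_s\rho(p_s,p_{u(s)})\le\sigma\sqrt L\,\E M+\frac\Omega{\sqrt L}\Bigl(\sigma T+\frac{\ln N}\sigma\Bigr).
\end{equation}

\medskip\noindent\emph{Step 6: quadratic variation.}
For a mark $s$, let $Q_s\ge0$ be the square root of the sum of $\ip{\Delta_t}{e_s}^2$ over regular $t\in(s,u(s)]$. Each summand is at most $\sigma^2$, so the partial sum through $t$ is at most $\sigma^2(t-s)$. Adding the increments of its square root,
\[
Q_s\ge\sum_{\substack{s<t\le u(s)\\t\text{ regular}}}\frac{\ip{\Delta_t}{e_s}^2}{2\sigma\sqrt{t-s}}.
\]
It follows that $\sum_{t\text{ regular}}W_t\le2\sigma\sqrt L\sum_sQ_s$.

Conditionally on $\F_s$, apply \eqref{eq:burk} to the martingale $\ip{p_{\min\{t,u(s)\}}-p_s}{e_s}$, $t\ge s$. Since $Q_s\le\sigma\sqrt T$, integrating the tail bound from $\sigma$ to $\sigma\sqrt T$ yields
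\[
\E[Q_s\mid\F_s]\le\sigma+\tfrac32\ln T\cdot\E\bigl[|\ip{p_{u(s)}-p_s}{e_s}|\bigm|\F_s\bigr].
\]
Combine this with \eqref{eq:telescope} and \eqref{eq:move}, and use $\sqrt L\le2/r$:
\[
\E\sum_{t\text{ regular}}W_t\lesssim\frac\sigma r\,n^2\E P+\frac{\sigma^2}r\,\E M+r\Omega(\sigma^2T+1).
\]
As $T^{-1/2}=r^{4d^*+4}$, the first term is $\lesssim\sigma r^{-4d^*-3}=r/\theta\le\theta^2$. By \eqref{eq:marks} and $\sigma^2T=\theta^{-2}$, the other two are $\lesssim r\Omega\theta^{-2}\lesssim\theta^2$. Hence
\begin{equation}\label{eq:W}
\E\sum_{t\text{ regular}}W_t\lesssim\theta^2.
\end{equation}

\medskip\noindent\emph{Step 7: summing over rounds.}
There are four contributions to $\E\sum_t\delta_t$.
\begin{enumerate}
\item Unmarked regular rounds contribute $\lesssim\theta\sqrt T$, by \eqref{eq:unmarked}, \eqref{eq:W}, and Cauchy--Schwarz.
\item Marked rounds contribute at most $\sigma\E M\lesssim r^2\theta^{-2d-1}\sqrt T\le\theta\sqrt T$.
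\item Rounds starting a phase contribute at most $\E P\lesssim T^{1/4}\le\theta\sqrt T$.
\item Rounds with $2\rho_t>\sigma$ have $\delta_t\le4\rho_t^2/\sigma$, and contribute $\lesssim1/\sigma=\theta\sqrt T$.
\end{enumerate}
Since $\theta=T^{-1/(16(d+2)(d^*+1))}$, the first assertion follows. Finally, $16(d+2)(d^*+1)\le96\,d\,2^d$. Replacing $96$ by $100$ absorbs the logarithms, and the anytime conversion of \cite{LRT} gives the second assertion.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}\label{app:lower}

Both constructions are unions of disjoint components, one for each size $N$. A component has a finite \emph{core} and finitely many hypotheses. Each hypothesis accepts part of that core and a private tail, and rejects everything else. The union is countable and UUS.

\subsection{The subset construction}

\begin{proof}[Proof of Proposition~\ref{prop:subsets}]
Put $K=2^d-1\ge3$. The core of component $N$ consists of the $K$-subsets of $[N]$. Its $i$-th hypothesis accepts the subsets containing $i$. Every point is accepted by fewer than $2^d$ hypotheses, so no point can be the root of a shattered tree of depth $d+1$.

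Given $T$, take the least even $N$ with $\binom{N/2}K\ge T$. Then $N\le C_dT^{1/K}$. Identify each point with its membership vector in $\{0,1\}^N$. Fix an optimal horizon-$T$ generator, put $B=\SMF_T(\Hc)+1$, and for $0\le t<T$ define
\[
R_t=\sum_{s\le t}(x_s-\xh_{s+1}).
\]
We demonstrate only core points, so the coordinates of $R_t$ have nonnegative sum. Each differs from a regret by at most one, so is at most $B$. At least $N/2$ coordinates are therefore at least $-B$.

Put $A=(2K+1)B$ and $w(i)=\max\{A+R_{t-1}(i),0\}$. Let $x_t$ be an available core point maximizing $\ip w\cdot$. By the choice of $N$, some available core point uses only coordinates with $R_{t-1}(i)\ge-B$. Hence
\[
\ip w{x_t}\ge K(A-B)>(K-1)(A+B).
\]
As $w(i)\le A+B$, every element of $x_t$ has positive weight, and $x_t$ also beats every point outside the core. Thus $\ip w{x_t-\xh_{t+1}}\ge0$. Since $x_t$ is no longer available, some element of it is missing from $\xh_{t+1}$.

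Consider the potential $\sum_i\max\{A+R_t(i),0\}^2$. Convexity bounds the change in each term from below by its linear part, and the missing element contributes an additional $1$. So the potential rises by at least one at each step. It never exceeds $N(A+B)^2$. This gives $T-1\le N(2K+2)^2B^2$, as required.
\end{proof}

\subsection{The colored grid construction}

We first show that two weakly correlated walks rarely approach a boundary together.

\begin{lemma}\label{lem:wedge}
Fix integers $0\le j<K$, and put $\Sigma=\left(\begin{smallmatrix}K&j\\j&K\end{smallmatrix}\right)$ and $a=2-2(j+1)/K$. There are $\varepsilon,C>0$, depending only on $K$, with the following property. Let a planar martingale start at $(\ell,\ell)$, with $\ell\ge1$. Suppose its increments are at most $K+1$ in each coordinate and have conditional covariance within $\varepsilon^2$ of $\Sigma$ in each entry. Then it visits $[0,K+1]^2$ before leaving $[0,\infty)^2$ with probability at most $C\ell^{-a}$.
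\end{lemma}

\begin{proof}
The map $\Sigma^{-1/2}$ sends the quadrant to a wedge with opening angle
\[
\phi=\frac\pi2+\arcsin\frac jK\le\frac\pi2\Bigl(1+\frac jK\Bigr).
\]
Use polar coordinates $(R,\psi)$ in which the wedge is $|\psi|\le\phi/2$. Put $a'=a+1/K$ and $f=R^{-a}\cos(a'\psi)$. We have
\[
\frac{a'\phi}2\le\frac\pi2\Bigl(1-\frac{j+1/2}K\Bigr)\Bigl(1+\frac jK\Bigr)<\frac\pi2.
\]
On a slightly wider wedge there is therefore a constant $c>0$ with
\[
f\ge cR^{-a},\qquad\nabla^2f=(a^2-a'^2)R^{-a-2}\cos(a'\psi)\le-cR^{-a-2},
\]
where $\nabla^2$ is the Laplacian. The second and third derivatives of $f$ there are $O(R^{-a-2})$ and $O(R^{-a-3})$.

The transformed increments are bounded, centered, and have covariance $I+O(\varepsilon^2)$. From a point of the wedge with $R$ large, one step stays in the wider wedge. By Taylor's theorem, the expected change in $f$ is at most
\[
R^{-a-2}\bigl(-c/2+O(\varepsilon^2)+O(1/R)\bigr).
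\]
This is negative when $\varepsilon$ is small and $R\ge R_0$. Enlarge $R_0$ so that the disk $R\le R_0$ contains the image of $[0,K+1]^2$. By enlarging $C$, we may assume that the walk starts outside this disk.

Stop the walk when it enters the disk or leaves the wedge. Then $f$ is a nonnegative supermartingale. It starts at $O(\ell^{-a})$ and is at least $cR_0^{-a}$ on entering the disk. Optional stopping gives the bound.
\end{proof}

\paragraph{Proof idea.}
The adversary gives each core point a martingale value and always demonstrates an available point of highest value. The generator's next output loses at least the gap to the runner-up. A small random change to the value of the leader's color creates such a gap, unless another point of that color is close behind. Lemma~\ref{lem:wedge} shows that this is rare.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $K=2^{d-1}-1\ge15$ and $m=\lceil d/2\rceil-2\ge1$. Implicit constants depend only on $d$.

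\medskip\noindent\emph{The class.}
For $N\ge2$, the core of component $N$ is $[N]^K$. Choose a prime $q=O(N^{4/m})$ with $q^m\ge N^4$. Let $j(z,z')$ be the number of coordinates in which two core points agree. For each $z$ we have $\sum_{z'}N^{j(z,z')}=(2N-1)^K$. Averaging over uniformly random colorings gives a coloring $\chi:[N]^K\to\mathbb F_q^m$ with
\begin{equation}\label{eq:color}
\sum_{z\ne z',\ \chi(z)=\chi(z')}N^{j(z,z')}\le2^KN^{2K-4}.
\end{equation}
The component has the following hypotheses:
\begin{enumerate}
\item for $(k,i)\in[K]\times[N]$, a \emph{coordinate hypothesis} accepting $z$ when $z_k=i$;
\item for $(a,b)\in\mathbb F_q^m\times\mathbb F_q$, a \emph{linear hypothesis} accepting $z$ when $a\cdot\chi(z)=b$;
\item one \emph{guard} accepting the whole core.
\end{enumerate}
For a linear hypothesis $h$ and a color $c$, write $h(c)=\mathbf 1\{a\cdot c=b\}$.

\medskip\noindent\emph{Littlestone dimension.}
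Suppose a tree of depth $d+1$ is shattered. The hypotheses accepting its root shatter a tree of depth $d$, so the root is a core point. Exactly $K$ of them are coordinate hypotheses.

The others can be learned with at most $m+1$ mistakes. Predict $1$ just on the core points of this component whose color is in the affine span of the colors known to be accepted, starting with the root's color. A mistake on the core raises the dimension of the span. A mistake on a tail identifies the target.

These other hypotheses thus realize at most $\sum_{i\le m+1}\binom di\le2^{d-1}$ paths, since $m+1<d/2$. In total at most $K+2^{d-1}<2^d$ paths are realized, a contradiction.

\medskip\noindent\emph{The demonstrations.}
Given a large $T$, set
\[
N=\lfloor T^{1/K}\rfloor,\qquad T_0=N^K,\qquad n=N^{K-2},\qquad\ell=\sqrt n.
\]
Fix $\varepsilon\in(0,1/4]$ that works in Lemma~\ref{lem:wedge} for all $j<K$. Maintain numbers $u_{k,i}$ and color offsets $o_c$, all initially zero. The \emph{value} of a core point is
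\[
V(z)=\sum_{k=1}^Ku_{k,z_k}+o_{\chi(z)}.
\]
Run $n$ stages, each consisting of two steps.
\begin{enumerate}
\item Add an independent uniform sign to each $u_{k,i}$.
\item While some undemonstrated core point has value at least $\ell$, take such a point $z$ of largest value, breaking ties in a fixed order. If its color has not been \emph{tested} in this stage, test it by adding $\varepsilon$ times a fresh uniform sign to $o_{\chi(z)}$. Otherwise, demonstrate $z$.
\end{enumerate}
Only demonstrations use rounds of the game. The process ignores the generator and produces $x_1,\dots,x_\tau$ with $\tau\le T_0$. Each $V(z)$ is a martingale, whether or not $z$ has been demonstrated.

A test with a positive sign is immediately followed by the demonstration of the point that triggered it. So the expected number of tests is at most $2T_0$.

\medskip\noindent\emph{Many demonstrations have a gap.}
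Put $\tau'=\min\{\tau,T_0-1\}$. For $t\le\tau'$, let $\gamma_t\ge0$ be the amount by which $V(x_t)$, when $x_t$ is demonstrated, exceeds the largest value of another available core point. We claim that
\begin{equation}\label{eq:gaps}
\E\sum_{t\le\tau'}\gamma_t\ge c_dT_0.
\end{equation}

A point whose final value is at least $\ell$ has been demonstrated. That value is a sum of $Kn$ independent signs and an offset of second moment at most $\varepsilon^2n$. Since $K\ge15$, the central limit theorem shows that the signs sum to at least $2\ell$ with probability at least $1/4$ when $N$ is large. The offset is below $-\ell$ with probability at most $1/16$. Hence $\E\tau\ge T_0/8$.

Say that two distinct points of one color \emph{collide} if, at the start of some stage, both are available and have value at least $\ell-K-1$. Let the points be $z,z'$, and put $j=j(z,z')$. Observed between stages, $(\ell-V(z),\ell-V(z'))$ is a martingale that stays in the positive quadrant while both points are available. The first step of a stage contributes covariance $\Sigma$. The common offset then changes by at most $\varepsilon$, with conditional mean zero given the first step. So Lemma~\ref{lem:wedge} applies, and the collision probability is
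\[
O\bigl(n^{-1+(j+1)/K}\bigr)=O(N^{j+3-K}).
\]
By \eqref{eq:color}, the expected number of points involved in collisions is $O(N^{K-1})$.

Call a test triggered by $z$ \emph{clean} if all other available points of its color have value at most $V(z)-\varepsilon$. Suppose $z$ is demonstrated in some stage and collides with nothing. At the start of that stage $V(z)\ge\ell-K-1$. Every other available point of its color therefore has value below $\ell-1$ after the first step. The test of this color in this stage must have been triggered by $z$, and it was clean.

The expected number of clean tests is thus at least $T_0/8-O(T_0/N)$. Cleanliness is determined before the sign is drawn. With probability $1/2$ the sign is positive, and the next demonstration has gap at least $\varepsilon$, unless it is the last of all $T_0$ core points. This proves \eqref{eq:gaps}.

\medskip\noindent\emph{From gaps to regret.}
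Fix an optimal horizon-$T$ generator and put $B=\SMF_T(\Hc)$. For $t\le\tau'+1$, let $y_t=\xh_t$ if this is in the core. Otherwise let $y_t$ be the first available core point. Define
\[
R(h)=\sum_{t\le\tau'}\bigl(h(x_t)-h(y_{t+1})\bigr).
\]
The guard and the linear hypothesis with $(a,b)=(0,0)$ both accept the whole core, and they share no other point. So at most $2B$ of the first $\tau'$ outputs lie outside the core. Replacing these outputs and shifting the index gives $R(h)\le3B+1$ for every $h$.

Every core point is accepted by exactly $K$ coordinate hypotheses and $q^m$ linear ones. So $R$ sums to zero over each of these two families, and the average of $|R|$ over each is at most $6B+2$.

The point $y_{t+1}$ is determined when $x_t$ is demonstrated, and at that moment $V(x_t)-V(y_{t+1})\ge\gamma_t$. From now on, let $V,u,o$ denote final values. Optional stopping and \eqref{eq:gaps} give
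\begin{equation}\label{eq:value}
\E\sum_{t\le\tau'}\bigl(V(x_t)-V(y_{t+1})\bigr)\ge c_dT_0.
\end{equation}
For a uniformly random linear hypothesis, the variables $h(c)$ are pairwise independent with mean $1/q$. Hence $o_c$ is the average over linear $h$ of $w(h)h(c)$, where
\[
w(h):=\frac{q^2}{q-1}\sum_{c'}o_{c'}\Bigl(h(c')-\frac1q\Bigr).
\]
The sum in \eqref{eq:value} is therefore $\sum_{k,i}u_{k,i}R(h_{k,i})$, over the coordinate hypotheses, plus the average of $w(h)R(h)$ over the linear ones. It follows that
\[
c_dT_0\le(6B+2)\Bigl(KN\,\E\max_{k,i}|u_{k,i}|+\E\max_h|w(h)|\Bigr).
\]

The usual bound for sums of signs gives $\E\max|u_{k,i}|\le\sqrt{2n\ln(2KN)}$. A test changes each $w(h)$ by a uniform sign times a number of size at most $q$. By Jensen's inequality, it raises $\eta^{-1}\ln\sum_h2\cosh(\eta w(h))$ by at most $\eta q^2/2$ in conditional expectation, for any $\eta>0$. As there are at most $2T_0$ tests in expectation,
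\[
\E\max_h|w(h)|\le\min_{\eta>0}\Bigl(\frac{\ln(2q^{m+1})}\eta+\eta q^2T_0\Bigr)=O\bigl(q\sqrt{T_0\ln N}\bigr).
\]
Since $N\sqrt n=\sqrt{T_0}$, we conclude that
\[
B+1\ge\frac{c_d\sqrt{T_0}}{q\sqrt{\ln N}}\ge\frac{c_d'\,T^{\frac12-\frac4{mK}}}{\sqrt{\ln T}}.
\]
For $d\ge5$ we have $m\ge d/6$ and $K\ge\frac{15}{32}2^d$. So $4/(mK)<52/(d2^d)$, and the theorem follows.
\end{proof}

\section{Proofs for Section~\ref{sec:uniform}}\label{app:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Upper bound.}
Identify a point $z$ with the function $h\mapsto h(z)$. For bounded $R:\Hc\to\R$, define
\[
\Phi_0(R)=\sup_hR(h),\qquad
\Phi_n(R)=\sup_{z\in\X}\tfrac12\bigl(\Phi_{n-1}(R+2z)+\Phi_{n-1}(R-2z)\bigr).
\]
Each $\Phi_n$ is convex, and $\Phi_T(0)=2\Rad_T(\Hc)$.

Suppose $n$ rounds remain and $R$ is the current vector of regrets. Output an available point $\xh$ maximizing $\Phi_{n-1}(R+2\xh)$. The maximum exists because these values form a bounded subset of $2^{-(n-1)}\mathbb Z$. For every legal response $x$,
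\begin{align*}
\Phi_{n-1}(R+x-\xh)&\le\tfrac12\Phi_{n-1}(R+2x)+\tfrac12\Phi_{n-1}(R-2\xh)\\
&\le\tfrac12\Phi_{n-1}(R+2\xh)+\tfrac12\Phi_{n-1}(R-2\xh)\le\Phi_n(R).
\end{align*}
The final regret is thus at most $\Phi_T(0)$.

\medskip\noindent\emph{Lower bound.}
Take $N=2^d$ hypotheses with private tails and independent uniform labels on a core of $2T$ points. The Littlestone dimension is at most $d$.

Fix a set $S$ of $T$ core points and a multiset $Y$ of $T$ core points outside $S$. For a hypothesis $h$, put
\[
R(h)=\sum_{x\in S}\bigl(h(x)-\tfrac12\bigr)-\sum_{y\in Y}\bigl(h(y)-\tfrac12\bigr).
\]
The two sums are independent and symmetric. The standard binomial lower bound says that the first is at least $s$ with probability at least $c_1\exp(-C_1s^2/T)$ for $0\le s\le T/8$. Since $d\le T$, a small universal $c$ gives
\[
\Pr\bigl[R(h)\ge c\sqrt{dT}\bigr]\ge\tfrac12c_1N^{-1/4}.
\]
These events are independent across hypotheses, and $T\le\sqrt N$. For large $d$, Chernoff's bound shows that more than $T$ of them occur, except with probability $\exp(-\Omega(N^{3/4}))$. There are at most $16^T$ pairs $(S,Y)$. So some labeling has this property for every pair.

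Against any generator, demonstrate in each round a fresh core point different from all outputs so far. At most $2T-1$ points are ever excluded. The resulting set $S$ of demonstrations is disjoint from the outputs. Form $Y$ by replacing each tail output with a core point outside $S$. More than $T$ hypotheses have $R(h)\ge c\sqrt{dT}$, so one of them has a tail that was never used. Its regret is at least $R(h)$.
\end{proof}

\end{document}
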